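# Sharp Evaluation Complexity for Finding Optimized Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leverage score sampling reduces the number of random features needed at regularization level $\lambda$ from about $1/\lambda$ to about the effective dimension. However, the scores depend on an unknown integral operator, and the cost of finding such features has remained undetermined. We determine it up to logarithmic factors, counting evaluations of an arbitrary bounded feature map. If the effective dimension is $O(\lambda^{-\gamma})$ with $0<\gamma<1$, then $\widetilde\Theta(\lambda^{-\max\{1,2\gamma\}})$ evaluations are necessary and sufficient, whereas the standard resampling method uses about $\lambda^{-2}$. We first give an algorithm that filters features and unlabeled inputs against each other. We then prove a matching lower bound for all adaptive algorithms. Finally, we apply the algorithm to regression in the non-attainable case.

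## 1 Introduction

Random features [1] replace a kernel by a finite feature map, whose dimension governs the cost of training and prediction. At regularization level $\lambda$, plain Monte Carlo sampling needs about $1/\lambda$ features. Bach [2] showed that about $\mathcal N(\lambda)$ features suffice when they are sampled according to their leverage scores, where $\mathcal N(\lambda)$ is the effective dimension. These *optimized* features underlie many of the sharpest guarantees for the method [3, 4, 5, 6].

The optimized distribution is defined through the inverse of an operator that depends on the unknown input distribution. Bach [2] pointed out that it is hard to sample from, and Rudi and Rosasco [3, Remark 4] left its estimation and computation to future work. Explicit substitutes exist for particular kernels in low dimension [7]. For a general feature map, the standard remedy is to evaluate a large pool of features on the data and resample from the pool [4, 5, 8]. This forms the very matrix that optimized features were meant to avoid. The difficulty has also motivated a quantum sampler [9] and its recent dequantization [10]. *It has remained open how many feature evaluations are needed to find a feature set of nearly optimal size.*

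We answer this question under the usual capacity condition. All proofs are in the appendix.

### 1.1 Our Contributions

- **A faster sampler.** We find $\widetilde O(\lambda^{-\gamma})$ features that approximate the population operator spectrally, using $\widetilde O(\lambda^{-\max\{1,2\gamma\}})$ evaluations. For $\gamma\le1/2$ this is, up to logarithms, the cost of evaluating the plain feature map at a single input.
- **A matching lower bound.** No adaptive algorithm achieves a smaller exponent, for any $\gamma\in(0,1)$, even with unlimited samples and computation.
- **Learning in the non-attainable case.** For every regularity $r\in(0,1/2]$, the rate $N^{-2r/(2r+\gamma)}$ is attained with unlabeled data and $\widetilde O(N^{\max\{1,2r+2\gamma\}/(2r+\gamma)})$ evaluations in total.
- **Techniques.** The upper bound rests on a pointwise bound for the residual of a feature, which factors into an input term and a feature term. The lower bound rests on a martingale inequality that controls a likelihood ratio at complex signal strengths under adaptive queries.

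## 2 Leverage Sampling with Feature Evaluations

Let $(\mathcal X,\rho)$ and $(\Omega,\pi)$ be probability spaces with separable $L^2$ spaces, and let $\psi:\mathcal X\times\Omega\to\mathbb R$ be bounded and measurable. Write $\psi_\omega=\psi(\cdot,\omega)$ and $\psi_x=\psi(x,\cdot)$. The integral operator of the associated kernel and its effective dimension are
$$L=\int\psi_\omega\otimes\psi_\omega\,d\pi(\omega),\qquad \mathcal N(\mu)=\operatorname{Tr}\big(L(L+\mu)^{-1}\big).$$
The notation $\widetilde O$ hides powers of $\log(1/\lambda)$.

### 2.1 Optimized Random Features

**Definition 1.** A finite family $T$ of points of $\Omega$, with weights $1/q(\omega)>0$, is a *$\lambda$-approximation* if $L_T=\sum_{\omega\in T}\psi_\omega\otimes\psi_\omega/q(\omega)$ satisfies
$$\tfrac12(L+\lambda)\preceq L_T+\lambda\preceq\tfrac32(L+\lambda).\tag{1}$$

The function $\psi$ is a black box. An algorithm may draw independent samples from $\rho$ and $\pi$, and may *evaluate* $\psi(x,\omega)$ at adaptively chosen pairs. Its goal is a small $\lambda$-approximation.

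### 2.2 The Two-sided Sieve

The algorithm is given $\lambda$ and two numbers $d,D\ge1$ such that
$$\mathcal N(\lambda)\le d,\qquad \mu\,\mathcal N(\mu)^2\le D\quad\text{for all }\mu\in[\lambda,1].\tag{2}$$
We take $\lambda=4^{-k}$ for an integer $k$, and $\sqrt D\le d\le\sqrt{D/\lambda}$. Appendix A.4 shows that this loses no generality. Put $\mu_l=4^{-l}$ and $K=k^4$. Let $l_*\le k$ be the largest integer with $2^{l_*}\sqrt D\le d$, so that $2^{l_*}\sqrt D\ge d/2$.

**Weighted samples.** Given an integer $n$ and an *intensity* $p:\mathcal X\to[1,n]$, a *$p$-sample* keeps each of $n$ independent candidates $x\sim\rho$ with probability $p(x)/n$. Its expected size is $\int p\,d\rho$. Samples of features are defined in the same way.

**Score estimates.** Given a $p$-sample $S$ of inputs, a $q$-sample $T$ of features and a ridge parameter $\eta$, define
$$B=\Big(\frac{\psi(x,\omega)}{\sqrt{p(x)q(\omega)}}\Big)_{x\in S,\,\omega\in T},\qquad z_\omega=\Big(\frac{\psi(x,\omega)}{\sqrt{p(x)}}\Big)_{x\in S},\qquad \hat s(\omega)=\eta\,z_\omega^\top(BB^\top+\eta)^{-1}z_\omega.\tag{3}$$
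Define $\hat t(x)$ likewise, with inputs and features exchanged. Once $B$ is known, a value of $\hat s$ costs $|S|$ evaluations and a value of $\hat t$ costs $|T|$.

**Algorithm.** Every sample below uses fresh candidates.

1. *Forward pass.* Set $\hat a_0=\hat b_0\equiv2$. For $l=0,\dots,k-1$, put $\eta=\mu_{l+1}$. Draw a $(K\hat b_l/\eta)$-sample of inputs and a $(K\hat a_l/\eta)$-sample of features, form (3), and define
$$\hat a_{l+1}=\min\{\hat a_l,\ (\tfrac12+\tfrac1k)\hat a_l+3\hat s\},\qquad \hat b_{l+1}=\min\{\hat b_l,\ (\tfrac12+\tfrac1k)\hat b_l+3\hat t\}.$$
2. *Backward pass.* Set $q_k=2K\hat a_k/\lambda$. For $l=k-1,\dots,l_*$, put $\eta=\lambda$. Draw a $(K\hat b_l/\lambda)$-sample of inputs and a $q_{l+1}$-sample of features, form (3), and define
$$q_l=\min\{q_{l+1},\ K(3\hat s/\lambda+2\hat a_l/\mu_l)\}.$$
3. *Output.* Return a $q_{l_*}$-sample with weights $1/q_{l_*}$.

**Early rejection.** The functions above are computed only on demand. Each intensity is the last member of a decreasing chain that begins with a constant $n$, for example
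$$n=\frac{2K\hat a_0}{\lambda}\ge\frac{2K\hat a_1}{\lambda}\ge\dots\ge\frac{2K\hat a_k}{\lambda}=q_k\ge q_{k-1}\ge\dots\ge q_l.$$
Each of the $n$ candidates receives a uniform threshold in $[0,n]$. We compute its chain from left to right and discard it as soon as a value falls below the threshold.

## 3 Theoretical Assessment

### 3.1 Assumptions

**Assumption 1 (Bounded features).** $|\psi(x,\omega)|\le1$ for all $x,\omega$.

**Assumption 2 (Capacity).** For some $F\ge1$ and $\gamma\in(0,1]$, we have $\mathcal N(\mu)\le F\mu^{-\gamma}$ for all $\mu>0$.

The last assumption is needed only for regression. Let $(x,y)$ be a labeled example with $x\sim\rho$, and let $f_\rho(x)=\mathbb E[y\mid x]$.

**Assumption 3 (Regularity and noise).** $\mathbb E[y^2\mid x]\le\sigma^2$, and $f_\rho=L^rg$ with $\|g\|\le R$.

### 3.2 General Results for Arbitrary Spectra

**Theorem 1.** *Let Assumption 1 and (2) hold, with $\lambda$ below an absolute constant. With probability at least $1-e^{-c\log^2(1/\lambda)}$, the sieve returns a $\lambda$-approximation with $\widetilde O(d)$ features, using*
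$$\widetilde O(D/\lambda)\ \text{evaluations},\qquad \widetilde O(1/\lambda)\ \text{draws},\qquad \widetilde O\big((D/\lambda)^{3/2}\big)\ \text{arithmetic operations}.$$
*All hidden constants, and $c>0$, are absolute.*

Under Assumption 2 we can take $d=F\lambda^{-\gamma}$ and $D=F^2\max\{1,\lambda^{1-2\gamma}\}$. This gives $\widetilde O(\lambda^{-\gamma})$ features from $\widetilde O(\lambda^{-\max\{1,2\gamma\}})$ evaluations. The bounds on size and cost become deterministic if we abort when they are exceeded.

**Remark 1.** Up to logarithms, a candidate reaches scale $\mu$ with probability at most $\sqrt{D\mu}$, and testing it there costs $\sqrt{D/\mu}$ evaluations. Each scale therefore costs about $D$ evaluations per candidate.

### 3.3 Matching Lower Bounds

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $A\ge0$. There is a constant $C=C(\gamma,A)$ such that the following holds for all small $\lambda$. Consider a randomized adaptive algorithm that makes at most $Q$ evaluations and returns at most $\lambda^{-\gamma}\log^A(1/\lambda)$ features. Suppose that it returns a $\lambda$-approximation with probability at least $1/2$ on every instance satisfying Assumptions 1 and 2 with $F=1$. Then*
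$$Q\ge\frac{\lambda^{-\max\{1,2\gamma\}}}{\log^C(1/\lambda)}.$$

Together, Theorems 1 and 2 show that the evaluation complexity is $\widetilde\Theta(\lambda^{-\max\{1,2\gamma\}})$.

**Remark 2.** In the hard instances, $\rho$ and $\pi$ are uniform on known finite sets, so unlimited sampling does not help. The proof shows that the selected features violate the left inequality of (1) for every choice of weights. The case $\gamma=1$ must be excluded, because plain sampling then gives $\widetilde O(\lambda^{-\gamma})$ suitable features with no evaluations.

### 3.4 Learning in the Non-attainable Case with Unlabeled Data

Let $(x_i,y_i)_{i=1}^N$ be independent labeled examples. Run the sieve, and let $\phi(x)=(\psi(x,\omega)/\sqrt{q_{l_*}(\omega)})_{\omega\in T}$ be the resulting feature map. Draw a $p$-sample $S$ of unlabeled inputs with $p=N+K\hat b_{l_*}/\lambda$, and set
$$\widehat C=\sum_{x\in S}\frac{\phi(x)\phi(x)^\top}{p(x)},\qquad \hat v=\frac1N\sum_{i=1}^Ny_i\phi(x_i),\qquad \hat w=(\widehat C+\lambda)^{-1}\hat v.$$
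Let $\hat f(x)$ be $\hat w^\top\phi(x)$ truncated to $[-\sigma,\sigma]$.

**Theorem 3.** *Let Assumptions 1–3 hold with $r\in(0,1/2]$, and let $\lambda\asymp N^{-1/(2r+\gamma)}$. Then*
$$\mathbb E\|\hat f-f_\rho\|_{L^2(\rho)}^2=O\big(N^{-\frac{2r}{2r+\gamma}}\big).$$
*For large $N$, with probability at least $1-e^{-c\log^2N}$, the estimator has $\widetilde O(N^{\gamma/(2r+\gamma)})$ features and uses $\widetilde O(N+1/\lambda)$ unlabeled inputs and*
$$\widetilde O\Big(N^{\frac{\max\{1,\,2r+2\gamma\}}{2r+\gamma}}\Big)$$
*evaluations in total. The constants depend only on $F,\gamma,r,R,\sigma$.*

**Remark 3.** When $2r+2\gamma\ge1$, this is, up to logarithms, the cost of evaluating the final features once on the labeled examples.

## 4 Compared with Related Work

### 4.1 Evaluations from $\lambda^{-2}$ to $\lambda^{-\max\{1,2\gamma\}}$

The resampling method analyzed by Li, Ton, Oglic and Sejdinovic [5] evaluates about $1/\lambda$ features on all training inputs. A worst-case guarantee for the population operator needs at least about $1/\lambda$ inputs. Ignoring logarithms, the comparison is as follows.

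| Method | Features returned | Evaluations for selection |
|---|---|---|
| Plain sampling [1, 3] | $\lambda^{-1}$ | none |
| Resampling from a pool [5] | $\lambda^{-\gamma}$ | at least $\lambda^{-2}$ |
| Theorem 1, optimal by Theorem 2 | $\lambda^{-\gamma}$ | $\lambda^{-\max\{1,2\gamma\}}$ |

Recursive estimation of leverage scores is well established for Nyström sampling [11]. Our decreasing sequence of ridge parameters is that of BLESS [12], which uses $\widetilde O(\lambda^{-1-\gamma})$ *kernel* evaluations. With a kernel oracle, the residual of a candidate against a dictionary can be computed exactly. With feature evaluations, it is an integral that may be concentrated on rare inputs, which is why we also filter the inputs. The samplers in [9, 10] treat Fourier features on a grid under different oracles, so their costs are not directly comparable.

### 4.2 Lower Bounds for Adaptive Evaluations

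Lower bounds on kernel evaluations are known for supervised problems [13, 14], but they do not concern feature selection. For $\gamma>1/2$, the obstacle is that low-order spectral moments can be estimated from a sublinear amount of data [15]. We therefore use priors with many matching moments, as in support size estimation [16], together with the high-temperature expansion from spin glass theory [17]. The additional ingredient is Proposition 2, which controls that expansion when the queried entries are chosen adaptively.

### 4.3 Random Features in the Non-attainable Case

Chang, Lin and Zhou [18] used unlabeled inputs in the covariance matrix of kernel ridge regression. Li, Liu and Wang [6] applied this to random features by separating the label-dependent error from the label-free errors, under the condition $2r+2\gamma\ge1$. The proof of Theorem 3 uses that separation. The smallest feature counts in [6], and in the recent analysis [19], assume that the feature distribution is already compatible with the data. Theorem 3 constructs such features and includes the cost of doing so.

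## 5 Conclusion

Finding $\widetilde O(\lambda^{-\gamma})$ optimized random features takes $\widetilde\Theta(\lambda^{-\max\{1,2\gamma\}})$ evaluations. For $\gamma\le1/2$ the bottleneck is encountering rare features. For $\gamma>1/2$ it is recognizing which features are nearly linearly dependent. We have not optimized the logarithmic factors or the arithmetic cost, and the best cost for output sizes polynomially between $\lambda^{-\gamma}$ and $\lambda^{-1}$ remains open.

## A Proofs

Throughout, $k$ is large. A quantity is *negligible* if it is at most $Ce^{-ck^2}$. Negligible quantities remain so after taking a square root or multiplying by a fixed power of $1/\lambda=4^k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Propositions 1 and 2 are proved in A.5, independently of the rest.

### A.1 Definitions of Operators and Scores

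Let $\Psi:L^2(\pi)\to L^2(\rho)$ be given by $(\Psi h)(x)=\langle\psi_x,h\rangle$. Then $L=\Psi\Psi^*$, and we put $L'=\Psi^*\Psi$. Define the scores
$$s_\mu(\omega)=\mu\langle\psi_\omega,(L+\mu)^{-1}\psi_\omega\rangle,\qquad t_\mu(x)=\mu\langle\psi_x,(L'+\mu)^{-1}\psi_x\rangle.$$
Both lie in $[0,1]$, have mean $\mu\mathcal N(\mu)$, and are nondecreasing in $\mu$. The ratios $s_\mu/\mu$ and $t_\mu/\mu$ are nonincreasing. The ridge regression formula gives
$$s_\mu(\omega)=\min_h\ \|\psi_\omega-\Psi h\|^2+\mu\|h\|^2,\tag{4}$$
with minimizer $h_{\mu,\omega}=\Psi^*(L+\mu)^{-1}\psi_\omega$. The corresponding residual is
$$E_\mu(x,\omega)=\psi(x,\omega)-\langle\psi_x,h_{\mu,\omega}\rangle.$$

The forward pass estimates the *envelopes*
$$a_0=b_0\equiv2,\qquad a_l=\tfrac12a_{l-1}+s_{\mu_l},\qquad b_l=\tfrac12b_{l-1}+t_{\mu_l}.$$
Lemmas 1–3 also hold with inputs and features exchanged.

**Lemma 1.** *For $0\le l\le k$, we have $a_l\ge2s_{\mu_l}$, $\ a_l/2\le a_{l+1}\le a_l$, and $\int a_l\,d\pi\le3k\,2^{-l}\sqrt D$.*

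*Proof.* The first claim holds for $l=0$. If it holds for $l$, then $s_{\mu_{l+1}}\le s_{\mu_l}\le a_l/2$. This gives $2s_{\mu_{l+1}}\le a_{l+1}\le a_l$, and $a_{l+1}\ge a_l/2$ is immediate. Finally,
$$2^la_l=2+\sum_{j=1}^l2^js_{\mu_j},\tag{5}$$
and the $j$-th summand has mean $\sqrt{\mu_j}\,\mathcal N(\mu_j)\le\sqrt D$. ∎

### A.2 Estimates for Leverage Scores

**Lemma 2.** *For all $x,\omega$ and $0<\eta\le\mu_l$,*
$$E_\eta(x,\omega)^2\le\frac{8\,b_l(x)}{\eta}\Big(s_\eta(\omega)+\frac{\eta}{\mu_l}a_l(\omega)\Big).$$

*Proof.* Let $\eta\le\mu$. The resolvent identity and $\Psi^*(L+\mu)^{-1/2}=(L'+\mu)^{-1/2}\Psi^*$ give
$$E_\mu-E_\eta=(\mu-\eta)\Big\langle(L'+\mu)^{-1/2}\psi_x,\ \big[\Psi^*(L+\eta)^{-1/2}(L+\mu)^{-1/2}\big](L+\eta)^{-1/2}\psi_\omega\Big\rangle.$$
The operator in brackets has norm at most $\mu^{-1/2}$. Hence
$$|E_\mu-E_\eta|^2\le t_\mu(x)\,s_\eta(\omega)/\eta.\tag{6}$$
By (4), $\|h_{1,\omega}\|\le1$, so $|E_1|\le2$. Apply (6) to consecutive scales, using $t_{\mu_{j-1}}\le4t_{\mu_j}$. Cauchy–Schwarz and (5) then give
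$$|E_{\mu_l}|\le2+2\sum_{j=1}^l2^j\sqrt{t_{\mu_j}s_{\mu_j}}\le2\sqrt{a_lb_l/\mu_l}.$$
A last application of (6) yields $E_\eta^2\le8a_lb_l/\mu_l+2t_{\mu_l}s_\eta/\eta$. The claim follows from $2t_{\mu_l}\le b_l$. ∎

**Lemma 3.** *Let $\lambda\le\eta\le\mu_l$ and $u=\eta a_l/(k\mu_l)$. Let $S$ be a $p$-sample with $p\ge Kb_l/\eta$, and put*
$$\Gamma=\int z_\omega z_\omega^\top d\pi(\omega),\qquad s^S(\omega)=\eta\,z_\omega^\top(\Gamma+\eta)^{-1}z_\omega.$$
*Assume that all samples use at most $\lambda^{-3}$ candidates. For each fixed $\omega$, the following hold w.o.p., with constants independent of $\omega$.*

*(a) $\frac12(s_\eta+u)\le s^S+u\le\frac32(s_\eta+u)$ at $\omega$.*

*(b) If $T$ is an independent $q$-sample with $q\ge2k^2(s_\eta+u)/\eta$, then the estimate (3) satisfies $s_\eta\le3\hat s+u$ and $\hat s\le3s_\eta+u$ at $\omega$.*

*Proof.* (a) On $L^2(\pi)\oplus\mathbb R$, consider the linear forms $\ell_x(h,\alpha)=\alpha\psi(x,\omega)-\langle\psi_x,h\rangle$ and the positive definite quadratic form
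$$\mathcal Q(h,\alpha)=\int\ell_x(h,\alpha)^2d\rho(x)+\eta\|h\|^2+u\alpha^2.$$
With $h'=h-\alpha h_{\eta,\omega}$, completing the square in (4) gives
$$\mathcal Q=\langle h',(L'+\eta)h'\rangle+\alpha^2(s_\eta+u),\qquad \ell_x=\alpha E_\eta(x,\omega)-\langle\psi_x,h'\rangle.$$
By Cauchy–Schwarz and Lemmas 1 and 2,
$$\sup_{(h,\alpha)\ne0}\frac{\ell_x^2}{\mathcal Q}\le\frac{t_\eta(x)}\eta+\frac{E_\eta(x,\omega)^2}{s_\eta+u}\le\frac{9k\,b_l(x)}\eta\le\frac{p(x)}{k^2}.$$
Apply Proposition 1 to the vectors representing $\ell_x$ in the inner product defined by $\mathcal Q$. W.o.p., replacing the integral in $\mathcal Q$ by $\sum_{x\in S}\ell_x^2/p(x)$ gives a form between $\mathcal Q/2$ and $3\mathcal Q/2$. Set $\alpha=1$ and minimize over $h$. The two minima are $s^S+u$ and $s_\eta+u$, which proves (a).

(b) By (a), Fubini's theorem and Markov's inequality, w.o.p. $S$ is such that
$$\|(\Gamma+\eta)^{-1/2}z_{\omega'}\|^2=s^S(\omega')/\eta\le q(\omega')/k^2$$
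for all $\omega'$ outside a set of negligible measure. The left side is always at most $|S|/\lambda$. Conditionally on such an $S$, Proposition 1 gives, w.o.p.,
$$\tfrac12(\Gamma+\eta)\preceq BB^\top+\eta\preceq\tfrac32(\Gamma+\eta).$$
Thus $\frac23s^S\le\hat s\le2s^S$, and (a) completes the proof. ∎

### A.3 Estimates for Hard Instances

**Lemma 4.** *For integers $G\ge2$ and $m\ge1$, there are probability measures $\nu_0,\nu_1$ on $[0,Gm^2]$ with the same first $m$ moments, such that $\nu_0(\{0\})\ge1-7/G$ and $\nu_1([1,Gm^2])=1$.*

*Proof.* Take the nodes $\tau_0=0$, $\tau_1=1$ and $\tau_{j+1}=Gj^2$ for $1\le j\le m$. The divided-difference weights $c_i=\prod_{j\ne i}(\tau_i-\tau_j)^{-1}$ alternate in sign and annihilate all polynomials of degree at most $m$.

Let $\nu_0$ and $\nu_1$ be proportional to $|c_i|$ on the nodes of even and odd index, respectively. The two normalizing constants agree, and so do the first $m$ moments. For $1\le j\le m$,
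$$\frac{|c_{j+1}|}{|c_0|}=\frac1{Gj^2-1}\prod_{\substack{1\le i\le m\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac1{Gj^2-1}\cdot\frac{2\,(m!)^2}{(m-j)!\,(m+j)!}\le\frac4{Gj^2}.$$
Since $\nu_0$ gives no mass to $\tau_1$, summing over $j$ proves the claim. ∎

**Lemma 5.** *Let $Y=\sqrt{\beta\tau}\,zv^\top+W$ be an $n\times n$ matrix, where $z,v$ are uniform sign vectors, $W$ has i.i.d. standard Gaussian entries, and $\tau,z,v,W$ are independent. Let $\nu_0,\nu_1$ be laws on $[0,\bar\tau]$ with the same first $m$ moments, and put $\varrho=2\sqrt{\beta\bar\tau}$. Suppose that $m$ exceeds an absolute constant and*
$$1\le Q\le\min\{2^m,n^2\},\qquad 64\,m^3\varrho^2\sqrt Q\le1.$$
*For any adaptive algorithm reading at most $Q$ entries, the transcripts under $\tau\sim\nu_0$ and $\tau\sim\nu_1$ are within total variation distance $4^{-m}$.*

*Proof.* We may assume that the algorithm is deterministic and reads exactly $Q$ distinct entries $e_1,\dots,e_Q$. View these as edges between rows and columns, and write $\chi_e=z_iv_j$ for $e=(i,j)$.

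Take expectations under the pure noise law, for which the answers $Y_1,\dots,Y_Q$ are i.i.d. standard Gaussian. The likelihood ratio of the transcript for the matrix $\zeta zv^\top+W$ is
$$\Lambda(\zeta)=\mathbb E_{z,v}\prod_{i=1}^Q\exp\big(\zeta\chi_{e_i}Y_i-\zeta^2/2\big).$$
This is an even entire function of $\zeta$, so $\Lambda(\zeta)=\sum_j\Lambda_j\zeta^{2j}$.

Let $\mathcal G=\{\max_i|Y_i|\le m\}$, and let $\zeta\in\mathbb C$ have modulus $\varrho$. The hypothesis implies $\varrho m\le1$. On $\mathcal G$,
$$\Lambda(\zeta)=\prod_i\big[e^{-\zeta^2/2}\cosh(\zeta|Y_i|)\big]\cdot\mathbb E_{z,v}\prod_i(1+w_i\xi_i\chi_{e_i}),$$
where $\xi_i=\operatorname{sign}Y_i$ and $w_i=\tanh(\zeta|Y_i|)$, so that $|w_i|\le2\varrho m$.

Conditionally on all the magnitudes $|Y_i|$, the signs are independent and uniform, and $e_i$ depends only on earlier signs. By Proposition 2, the last factor has conditional expected modulus at most $2$. Also,
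$$\mathbb E\big|e^{-\zeta^2/2}\cosh(\zeta Y_i)\big|^2=\cosh(\varrho^2)\le e^{\varrho^4/2}.$$
Therefore $\mathbb E[|\Lambda(\zeta)|1_{\mathcal G}]\le2e^{Q\varrho^4/4}\le3$, and Cauchy's formula gives $\mathbb E[|\Lambda_j|1_{\mathcal G}]\le3\varrho^{-2j}$.

The difference of the two mixture likelihood ratios is $\sum_{j>m}\Lambda_j\beta^j\int\tau^jd(\nu_0-\nu_1)$. Its $L^1$ norm on $\mathcal G$ is at most $3\sum_{j>m}4^{-j}=4^{-m}$.

Under either mixture, each answer is a fresh Gaussian plus a shift of modulus at most $1$. Hence $\mathcal G^c$ has probability at most $2Qe^{-(m-1)^2/2}\le4^{-m}/2$. Adding the contributions of $\mathcal G$ and $\mathcal G^c$ proves the lemma. ∎

### A.4 Proofs of Main Results

#### Proof of Theorem 1

*Normalization.* Rounding $\lambda$ down to a power of $1/4$ preserves (2) with $4d$ and $4D$, because $\mu\mathcal N(\mu)$ is nondecreasing. It also strengthens (1). Since $\mu\mathcal N(\mu)\le1$, we may replace $D$ by $\min\{D,d\}$. We may then replace $d$ by $\min\{d,\sqrt{D/\lambda}\}$. This gives the normalization of Section 2.2.

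*An ideal run.* Define
$$C_l=9(1+4/k)^l\le500,\qquad \bar q_l=K(s_\lambda/\lambda+a_l/\mu_l).$$
By Lemma 1, $\bar q_l\le\bar q_{l+1}$. Consider an ideal run in which each function, as soon as it is defined, is clipped pointwise to enforce
$$a_l\le\hat a_l\le C_la_l,\qquad b_l\le\hat b_l\le C_lb_l,\qquad \bar q_l\le q_l\le1003\,\bar q_l.\tag{7}$$
Clipping keeps the chains decreasing, because the lower endpoints decrease along them. It does not affect $\hat a_0$, $\hat b_0$ or $q_k$.

In the ideal run, Lemma 3 applies at every stage, conditionally on the earlier stages. In the forward pass this follows from $s_\eta+u\le a_l$, and in the backward pass from $q_{l+1}\ge\bar q_l$.

Clipping is inactive wherever the conclusion of Lemma 3(b) holds. Indeed, in the forward pass $u=a_l/(4k)$, so
$$a_{l+1}\le(\tfrac12+\tfrac1k)\hat a_l+3\hat s\le\tfrac12C_l(1+\tfrac4k)a_l+9s_{\mu_{l+1}}\le C_{l+1}a_{l+1}.$$
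The same holds for $\hat b_{l+1}$. In the backward pass $u/\lambda=a_l/(k\mu_l)$, so
$$\bar q_l\le K(3\hat s/\lambda+2\hat a_l/\mu_l)\le1003\,\bar q_l.$$
Taking the minimum with the preceding member of the chain preserves these bounds.

Each function is evaluated only at candidates drawn independently of it. There are $O(k)$ functions and $\widetilde O(1/\lambda)$ candidates. By a union bound, w.o.p. no computed value is clipped. On that event the real and ideal runs, driven by the same randomness, coincide. It therefore suffices to analyze the ideal run.

*Correctness and size.* Since $q_{l_*}\ge Ks_\lambda/\lambda$, Proposition 1 applied to $(L+\lambda)^{-1/2}\psi_\omega$ gives (1) w.o.p. By (7) and Lemma 1,
$$\int\hat a_j\,d\pi,\ \int\hat b_j\,d\rho=\widetilde O(2^{-j}\sqrt D),\qquad \int q_j\,d\pi=\widetilde O(d+2^j\sqrt D)=\widetilde O(2^j\sqrt D)\quad(j\ge l_*).$$
Given the earlier stages, the number of candidates surviving to any point of a chain is binomial. By Chernoff's bound, w.o.p. all these counts are at most twice their means plus $k^2$. In particular, the output has $\widetilde O(d)$ features.

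*Cost.* In any one of the $O(k)$ samples, the work at each point of the chain is bounded as follows.

| Value computed | Candidates requiring it | Evaluations per candidate |
|---|---|---|
| $\hat a_{j+1}$ or $\hat b_{j+1}$ | $\widetilde O(2^{-j}\sqrt D/\lambda)$ | $\widetilde O(2^j\sqrt D)$ |
| $q_j$, for $l_*\le j<k$ | $\widetilde O(2^j\sqrt D)$ | $\widetilde O(2^{-j}\sqrt D/\lambda)$ |

Both products are $\widetilde O(D/\lambda)$. The matrix $B$ at forward stage $j$ has $\widetilde O(4^jD)$ entries, and at a backward stage it has $\widetilde O(D/\lambda)$ entries. This proves the bound on evaluations.

For the arithmetic, write $\hat s(\omega)=\|z_\omega\|^2-z_\omega^\top B(B^\top B+\eta)^{-1}B^\top z_\omega$, and similarly for $\hat t$. Every matrix inverted has dimension $\widetilde O(\sqrt{D/\lambda})$. With the sizes above, dense linear algebra costs $\widetilde O((D/\lambda)^{3/2})$ in total. ∎

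#### Proof of Theorem 2

We extend the algorithm to arbitrary real-valued oracles, keeping the caps $Q$ and $M=\lambda^{-\gamma}\log^A(1/\lambda)$ on its evaluations and output size. All limits are as $\lambda\to0$.

**The case $\gamma\le1/2$.** Let $\mathcal X$ be a single point, and let $\pi$ be uniform on $n=\lfloor1/(2\lambda)\rfloor$ points. Let $\psi$ be the indicator of a uniformly random $\omega_*$. Then $L=1/n\ge2\lambda$, and both assumptions hold.

Inequality (1) forces the output to contain $\omega_*$. Comparing with the run in which every answer is zero, this has probability at most $(Q+M)/n$. Since $M=o(n)$, we obtain $Q\ge n/4$.

**The case $\gamma>1/2$.** Set
$$m=\lceil2\log_2(1/\lambda)\rceil,\quad G=\big\lceil m^{\frac{A+3}{1-\gamma}}\big\rceil,\quad n=\Big\lfloor\frac{(\lambda G)^{-\gamma}}{50000\,m^2}\Big\rfloor,\quad \beta=\frac Gn,\quad J=\lfloor c_0n\rfloor.$$
We use two standard facts [20, Theorem 5.39 and Corollary 5.35]. For a small absolute constant $c_0\in(0,1)$, the singular values of an $n\times J$ random sign matrix lie in $[\sqrt n/2,2\sqrt n]$. An $n\times n$ standard Gaussian matrix has norm at most $3\sqrt n$. Each statement fails with probability at most $2e^{-cn}$.

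*Step 1: construction.* Let $\rho$ and $\pi$ be uniform on $Gn$ points. Let $\psi$ be the block diagonal matrix with blocks $\sqrt{128\lambda Gn}\;Y^{(g)}$ for $g=1,\dots,G$, where
$$Y^{(g)}=\sum_{j=1}^J\sqrt{\beta\tau_{gj}}\;z_{gj}v_{gj}^\top+W^{(g)}.$$
Here $z_{gj},v_{gj}\in\{\pm1\}^n$ are uniform and $W^{(g)}$ is standard Gaussian. Choose a block $g_*$ uniformly at random. With the measures of Lemma 4, draw $\tau_{gj}$ from $\nu_1$ if $g=g_*$ and from $\nu_0$ otherwise. Given $g_*$, all these variables are independent.

*Step 2: the instance is admissible with probability $1-o(1)$.* Given the $\tau_{gj}$, each entry of $Y^{(g)}$ is sub-Gaussian with variance proxy at most $2G^2m^2$. So with probability $1-o(1)$, all entries are at most $Gm^2$ in modulus. In that case
$$\psi^2\le128\,\lambda^{1-\gamma}G^3m^4\le1.$$
With probability $1-o(1)$, the two random matrix bounds also hold in every block, and at most $15J$ of all the $\tau_{gj}$ are nonzero.

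A singular value $s$ of $Y^{(g)}$ contributes the eigenvalue $128\lambda s^2/(Gn)$ to $L$. Every singular value is at most $5Gm\sqrt n$. By Weyl's inequality, all but $15J$ of them, counted over all blocks, are at most $3\sqrt n$. Since $\gamma>1/2$,
$$\operatorname{Tr}L^\gamma\le15n(3200\lambda Gm^2)^\gamma+Gn(1152\lambda/G)^\gamma\le50000\,nm^2(\lambda G)^\gamma\le1.$$
The inequality $x/(1+x)\le x^\gamma$ now gives $\mathcal N(\mu)\le\mu^{-\gamma}$ for all $\mu>0$.

*Step 3: success requires $J$ features from block $g_*$.* On the event of Step 2, the $J$-th singular value of $Y^{(g_*)}$ is at least
$$\sqrt{Gn}/4-3\sqrt n\ge\sqrt{Gn}/8.$$
Hence $L\succeq2\lambda$ on a $J$-dimensional space of functions supported on that block. If fewer than $J$ selected features belong to the block, this space contains a unit vector $f$ orthogonal to all selected features. Then $\langle f,(L_T+\lambda)f\rangle=\lambda$, while $\frac12\langle f,(L+\lambda)f\rangle\ge3\lambda/2$. This contradicts (1).

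*Step 4: the block cannot be found.* Suppose that
$$Q\le\Big(\frac{n}{256\,G^2m^5}\Big)^2.\tag{8}$$
The hypotheses of Lemma 5 then hold with $\bar\tau=Gm^2$ and $\varrho^2=4G^2m^2/n$.

Change the laws of $\tau_{g_*1},\dots,\tau_{g_*J}$ from $\nu_1$ to $\nu_0$, one at a time. At each step, condition on $g_*$, the other blocks and the other rank-one terms. These terms can be subtracted from the answers, so Lemma 5 applies. The joint law of $g_*$ and the output therefore changes by at most $J4^{-m}=o(1)$ in total variation.

After all the changes, the output is independent of $g_*$. By Markov's inequality, it contains $J$ or more features from block $g_*$ with probability at most
$$\frac{M}{GJ}=O\big(m^{A+2}G^{\gamma-1}\big)=o(1).$$
Thus, under the original distribution, the algorithm succeeds with probability $o(1)$. By Step 2 and its guarantee, it succeeds with probability at least $1/2-o(1)$. Hence (8) is false. Its right side is at least $\lambda^{-2\gamma}/\log^C(1/\lambda)$, which proves the theorem. ∎

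#### Proof of Theorem 3

We use the ideal run from the proof of Theorem 1, extended to the final sample $S$. It agrees with the real run w.o.p. Since $|\hat f|,|f_\rho|\le\sigma$, events of negligible probability contribute negligibly to the risk.

*Covariance estimation.* Let $\Phi w=w^\top\phi(\cdot)$ and $C_T=\Phi^*\Phi$, so that $L_T=\Phi\Phi^*$. Put
$$H(x)=\phi(x)^\top(C_T+\lambda)^{-1}\phi(x).$$
Because $q_{l_*}\ge Ka_{l_*}/\mu_{l_*}$, Lemma 3(a) applies with inputs and features exchanged and $\eta=\mu_{l_*}$. By Fubini's theorem and Markov's inequality, w.o.p.
$$\lambda H(x)\le\eta\,\phi(x)^\top(C_T+\eta)^{-1}\phi(x)\le\tfrac32\big(t_\eta(x)+b_{l_*}(x)/k\big)\le b_{l_*}(x)$$
for all $x$ outside a set of negligible measure. Thus $H\le p/K$ outside that set, and $H\le|T|/\lambda$ everywhere. Condition on a run of the sieve for which this and (1) hold. Proposition 1 gives $\widehat C+\lambda\succeq\frac12(C_T+\lambda)$ w.o.p.

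*Approximation error.* Let $w^\circ=(C_T+\lambda)^{-1}\Phi^*f_\rho$ and $f^\circ=\Phi w^\circ$. By (1) and $r\le1/2$,
$$\|f_\rho-f^\circ\|=\lambda\|(L_T+\lambda)^{-1}f_\rho\|\le\sqrt{2\lambda}\,\|(L+\lambda)^{-1/2}L^rg\|\le\sqrt2R\lambda^r.$$

*Estimation error.* We have
$$\hat w-w^\circ=(\widehat C+\lambda)^{-1}\big[(\hat v-\Phi^*f_\rho)-(\widehat C-C_T)w^\circ\big].$$
Hence, w.o.p.,
$$\|\Phi(\hat w-w^\circ)\|\le2\|(C_T+\lambda)^{-1/2}(\hat v-\Phi^*f_\rho)\|+2\|(C_T+\lambda)^{-1/2}(\widehat C-C_T)w^\circ\|.$$
Both vectors on the right are centered sums of independent terms. The first, which carries the labels, has second moment at most $\sigma^2N^{-1}\int H\,d\rho$. The second is label-free, and its second moment is at most
$$\int\frac{H\,(f^\circ)^2}{p}\,d\rho\le\frac{2\sigma^2}N\int H\,d\rho+2\int\frac Hp\,(f_\rho-f^\circ)^2d\rho.$$
The last integral is at most $2R^2\lambda^{2r}$ plus a negligible term, because on the exceptional set its integrand is bounded by a fixed power of $1/\lambda$.

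Finally, (1) gives
$$\int H\,d\rho=\operatorname{Tr}\big(L_T(L_T+\lambda)^{-1}\big)\le2\operatorname{Tr}\big(L_T(L+\lambda)^{-1}\big),$$
and the right side has unconditional expectation $2\mathcal N(\lambda)$. Truncation does not increase the error, so the risk is $O(\lambda^{2r}+\mathcal N(\lambda)/N)=O(N^{-2r/(2r+\gamma)})$.

*Cost.* The sample $S$ is drawn along the chain $N+K\hat b_j/\lambda$. For $j<l_*$, w.o.p. $\widetilde O(N+2^{-j}\sqrt D/\lambda)$ candidates require $\hat b_{j+1}$, each at cost $\widetilde O(2^j\sqrt D)$, and $2^j\sqrt D\le d$. Moreover, $|S|=\widetilde O(N+D/(d\lambda))$ and $|T|=\widetilde O(d)$. Including the sieve and the labeled examples, the number of evaluations is
$$\widetilde O(Nd+D/\lambda)=\widetilde O\big(\lambda^{-\max\{1,\,2r+2\gamma\}}\big).\qquad∎$$

### A.5 Probabilistic Inequalities

**Proposition 1.** *Let $S$ be a $p$-sample using at most $\lambda^{-C}$ candidates, for a fixed $C$. Let $\xi(z)$ take values in a separable Hilbert space, with $\Sigma=\mathbb E\,\xi\otimes\xi\preceq I$. Suppose that $\|\xi\|^2\le\lambda^{-C}$ everywhere, and that $\|\xi\|^2\le p/k^2$ outside a set of negligible measure. Then, w.o.p.,*
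$$\Big\|\sum_{z\in S}\frac{\xi(z)\otimes\xi(z)}{p(z)}-\Sigma\Big\|\le\frac12.$$

*Proof.* We use the intrinsic Bernstein inequality [21, Theorem 7.7.1]. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+b/3$,
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le\frac{8\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).$$
It extends to our setting by finite-dimensional projection.

W.o.p. no candidate lies in the exceptional set, and that set contributes negligibly to $\Sigma$. After setting $\xi=0$ there, apply the inequality with $t=1/4$, $b=k^{-2}$ and $V=k^{-2}(\Sigma+P)$, where $P$ is a rank-one projection. The failure probability is at most $8(1+\lambda^{-C})e^{-ck^2}$, which is negligible. ∎

**Proposition 2.** *Let $\xi_1,\dots,\xi_Q$ be independent uniform signs. Let $e_1,\dots,e_Q$ be distinct edges on a finite vertex set, with $e_i$ determined by $\xi_1,\dots,\xi_{i-1}$. Give the vertices independent uniform signs, and let $\chi_e$ be the product of the signs at the ends of $e$. Let $w_i\in\mathbb C$ be fixed, with $|w_i|\le w$. If $m\ge2$, $Q\le2^m$ and $4mw^2\sqrt{2Q}\le1/2$, then*
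$$\mathbb E_\xi\Big|\mathbb E_\chi\prod_{i=1}^Q(1+w_i\xi_i\chi_{e_i})\Big|\le2.$$

*Proof.* Put $\theta=4mw^2$. For $I\subseteq\{1,\dots,Q\}$, let $\partial I$ be the set of vertices of odd degree in $\{e_j:j\in I\}$. For each vertex set $U$, define
$$Z_i(U)=\sum_{\substack{I\subseteq\{1,\dots,i\}\\ \partial I=U}}\ \prod_{j\in I}w_j\xi_j,\qquad V_i(U)=\sum_{\substack{I\subseteq\{1,\dots,i\}\\ \partial I=U}}\theta^{|I|},\qquad y_i(U)=\frac{|Z_i(U)|^2}{V_i(U)},$$
with $0/0=0$. Expanding the product shows that we must bound $\mathbb E|Z_Q(\emptyset)|$.

Writing $U'=U\triangle e_i$, we have
$$Z_i(U)=Z_{i-1}(U)+w_i\xi_iZ_{i-1}(U'),\qquad V_i(U)=V_{i-1}(U)+\theta V_{i-1}(U').$$
In particular, $V_i(U)$ is determined before $\xi_i$ is revealed.

The two-point inequality [22] states that $\mathbb E|a+\xi b|^m\le(|a|^2+(m-1)|b|^2)^{m/2}$ for real $a,b$ and a uniform sign $\xi$. It extends to complex $a,b$, because for fixed moduli the left side is largest when their arguments agree, by convexity. Therefore
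$$\begin{aligned}\mathbb E\big[y_i(U)^{m/2}\mid\xi_1,\dots,\xi_{i-1}\big]&\le\left(\frac{|Z_{i-1}(U)|^2+\frac\theta4|Z_{i-1}(U')|^2}{V_{i-1}(U)+\theta V_{i-1}(U')}\right)^{m/2}\\&\le\max\big\{y_{i-1}(U),\ y_{i-1}(U')/4\big\}^{m/2}\\&\le y_{i-1}(U)^{m/2}+2^{-m}y_{i-1}(U')^{m/2}.\end{aligned}$$
The map $U\mapsto U'$ is a bijection, and $\sum_Uy_0(U)^{m/2}=1$. Summing over $U$ and iterating gives
$$\mathbb E\,y_Q(\emptyset)^{m/2}\le(1+2^{-m})^Q\le e.$$

It remains to bound $V_Q(\emptyset)$, which we do for every graph with $Q$ edges. An edge set in which all degrees are even is an edge-disjoint union of cycles. If $\mathsf A$ is the adjacency matrix, the number of cycles of length $j$ is at most $\operatorname{Tr}\mathsf A^j\le(\operatorname{Tr}\mathsf A^2)^{j/2}=(2Q)^{j/2}$. Hence
$$V_Q(\emptyset)\le\prod_{\text{cycles }\mathcal C}\big(1+\theta^{|\mathcal C|}\big)\le\exp\Big(\sum_{j\ge3}\big(\theta\sqrt{2Q}\big)^j\Big)\le e^{1/4}.$$
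By Jensen's inequality,
$$\mathbb E|Z_Q(\emptyset)|\le e^{1/8}\,\mathbb E\,y_Q(\emptyset)^{1/2}\le e^{1/8+1/m}\le2.\qquad∎$$
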